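\documentclass{article}
\usepackage{fullpage}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{algorithm,algorithmic}
\usepackage{natbib}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newcommand{\bb}{\boldsymbol{b}}
\newcommand{\bw}{\boldsymbol{w}}
\newcommand{\bx}{\boldsymbol{x}}
\newcommand{\by}{\boldsymbol{y}}
\newcommand{\bg}{\boldsymbol{g}}
\newcommand{\bh}{\boldsymbol{h}}
\newcommand{\bo}{\boldsymbol{o}}
\newcommand{\bz}{\boldsymbol{z}}
\newcommand{\bone}{\boldsymbol{1}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\Pr}{\mathbb{P}}
\DeclareMathOperator{\Regret}{Regret}
\DeclareMathOperator{\Wealth}{Wealth}
\DeclareMathOperator{\Maj}{Maj}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}

\title{The Optimal Regret of Polynomial-Time Portfolio Selection\\ Is Twice the Minimax Regret}
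\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A basic problem in online learning is to invest in $d$ stocks for $T$ rounds and do almost as well as the best constant rebalanced portfolio. Its minimax regret is $(\frac12+o(1))\,d\ln(T/d)$, but the algorithms known to attain it take time exponential in $d$. Since the work of Kalai and Vempala, the best regret known in polynomial time has been twice as large.
In this paper, we show that this factor of two cannot be reduced. If learning parity with noise is subexponentially hard, then every polynomial-time algorithm has regret at least $(1-o(1))\,d\ln(T/d)$ at every horizon $T=d^c$ with $c>1$. Hence, Cover's original portfolio is optimal among efficient algorithms, leading constant included. We also prove that approximating the Dirichlet$(1/2)$ portfolio of Cover and Ordentlich is NP-hard.
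\end{abstract}

\section{Introduction}
\label{sec:intro}

Online portfolio selection is the standard example of online learning with logarithmic regret. In each of $T$ rounds, an investor splits the current wealth among $d$ stocks according to a probability vector $\bb_t$. The market then reveals a vector $\bw_t$ of non-negative gains, and the wealth is multiplied by $\langle\bw_t,\bb_t\rangle$. The goal is to keep small the quantity
\[
\Regret_T=\max_{\bb}\ \sum_{t=1}^T\ln\langle\bw_t,\bb\rangle-\sum_{t=1}^T\ln\langle\bw_t,\bb_t\rangle~.
\]

If computation is free, the problem is solved. When $d$ and $T/d$ are large, the uniform mixture of \citet{Cover91} has worst-case regret about $d\ln(T/d)$. The Dirichlet$(1/2)$ mixture of \citet{CoverO96} halves this value, and no algorithm does better~\citep{OrdentlichC98}. Both mixtures are integrals over a simplex of dimension $d-1$. \citet{KalaiV02} showed how to implement the first one in time polynomial in $d$ and $T$. Their method needs a log-concave prior, so it does not cover the second one. This left two questions open. Can the Dirichlet$(1/2)$ portfolio be implemented in polynomial time? If not, can \emph{some} polynomial-time algorithm match its regret?

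Here, we answer both questions in the negative, and we find the exact price of efficiency. Our contributions are the following.
\begin{itemize}
\item We construct a random market on which every polynomial-time algorithm has regret at least $(1-\epsilon)\,d\ln(T/d)$ with high probability (Theorem~\ref{thm:main}). The market does not depend on the algorithm. The result assumes the subexponential hardness of Learning Parity with Noise (LPN).
\item Under the same assumption, we deduce that the best regret achievable in polynomial time is $2+o(1)$ times the minimax regret (Corollary~\ref{cor:two}).
\item Without any cryptographic assumption, we show that the wealth of the Dirichlet$(1/2)$ portfolio is NP-hard to approximate, even within a factor $d^{d/2}$ (Theorem~\ref{thm:np}).
\end{itemize}
Section~\ref{sec:rel} reviews earlier work and Section~\ref{sec:def} gives the definitions and the known results that we use. We state our results in Sections~\ref{sec:main} and~\ref{sec:np}, prove them in Section~\ref{sec:proofs}, and close with open questions in Section~\ref{sec:disc}.

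\section{History and Related Work}
\label{sec:rel}

The optimal constant and the running time of portfolio algorithms have mostly been studied separately. We describe both lines of work, and then the origin of the tools in our proofs.

\paragraph{Minimax portfolios}
\citet{CoverO96} showed that the worst markets for a mixture are the horse races, in which exactly one stock pays in each round. On such markets investing is the same as universal coding, and the Dirichlet$(1/2)$ portfolio becomes the estimator of \citet{KrichevskyT81}. \citet{OrdentlichC98} proved that the minimax regret over all markets equals the one over horse races. Note that on horse races the Dirichlet$(1/2)$ portfolio has a closed form. So, the markets that are worst for information are easy for computation, and our lower bound needs different ones.

\paragraph{Efficient portfolios}
After \citet{KalaiV02}, the effort went into lowering the running time. The Online Newton Step~\citep{HazanAK07} has logarithmic regret when the gradients are bounded. \citet{LuoWZ18} and \citet{ZimmertAK22} removed this condition, with regret of order $d^2$ times a power of $\ln T$. \citet{JezequelOG22} obtained regret $O(d\ln(T+d))$ with a deterministic algorithm, and a recent preprint announces regret $O(d\ln T)$ with time per round independent of $T$~\citep{Preprint26}. These results aim at the order of the regret. As far as we know, no polynomial-time algorithm improves on the leading constant of the uniform mixture, and no lower bound above the minimax regret was known for such algorithms.

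\paragraph{Computational lower bounds in learning}
Proving that learning is hard by hiding a decryption function in the model goes back to \citet{KearnsV94}. Computational barriers for other online problems appear in \citet{Blum94} and \citet{HazanK16}. Those problems have a non-convex set of competitors, while here the best competitor is found by convex optimization.
We use the LPN encryption scheme of \citet{GilbertRS08} and \citet{ApplebaumCPS09}, with a repetition code. We also use the fact that the parity of $m$ bits agrees on most inputs with a real polynomial of degree about $\sqrt m$~\citep{AspnesBFR94}. \citet{Daniely16} used this fact to prove that agnostic learning of halfspaces is hard, and \citet{AlmanW17} used it to approximate the Hadamard matrix by one of low rank. Our Lemma~\ref{lemma:sparse} is a variant of these arguments.

\paragraph{Regret and testing}
A regret guarantee bounds the wealth of an algorithm from below, while the inequality of \citet{Ville39} bounds it from above under a null hypothesis. \citet{OrabonaJ24} combined the two facts for universal portfolios to obtain concentration inequalities and confidence sequences; see also \citet{RakhlinS17}. We use the same combination to turn a portfolio algorithm into a test for LPN. Our bound under the null hypothesis follows the counting argument of \citet{Rissanen84}.

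\section{Setting and Definitions}
\label{sec:def}

\paragraph{Online portfolio selection}
Let $\Delta_d$ be the set of probability vectors in $\R^d$. For $\bb\in\Delta_d$, let $\Wealth_t(\bb)=\prod_{i\le t}\langle\bw_i,\bb\rangle$. The wealth of the algorithm is $\Wealth_t=\prod_{i\le t}\langle\bw_i,\bb_i\rangle$, so that $\Regret_T=\max_{\bb\in\Delta_d}\ln(\Wealth_T(\bb)/\Wealth_T)$. We write $\bone_S$ for the indicator vector of a set $S$, $\bone$ for the all-ones vector, and $\|\cdot\|$ for the Euclidean norm.

\paragraph{Mixtures and their regret}
The portfolio with prior $F$ plays the mean of the distribution proportional to $\Wealth_{t-1}(\bb)\,dF(\bb)$. Its wealth is $\int\Wealth_t(\bb)\,dF(\bb)$. \citet{CoverO96} proved that on every market
\begin{align}
\Regret_T&\le\ln\binom{T+d-1}{d-1} &&\text{if $F$ is uniform,}\label{eq:uniform}\\
\Regret_T&\le R_T:=\ln\frac{\Gamma(1/2)\,\Gamma(T+d/2)}{\Gamma(d/2)\,\Gamma(T+1/2)} &&\text{if $F$ is Dirichlet$(1/2,\dots,1/2)$.}\label{eq:dirichlet}
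\end{align}
When $d\to\infty$ and $T/d\to\infty$, the first bound is $(1+o(1))\,d\ln(T/d)$ and the second is $(\frac12+o(1))\,d\ln(T/d)$. In the same regime, the minimax regret is also $(\frac12+o(1))\,d\ln(T/d)$~\citep{OrdentlichC98,OrlitskyS04}.

\paragraph{Efficient algorithms}
We call an algorithm \emph{efficient} if, given $d$, $T$, and rational gains $\bw_1,\dots,\bw_{t-1}$, it outputs a rational $\bb_t\in\Delta_d$ in time polynomial in $d$, $T$, and the length of its input. It may be randomized, and it may reuse its random bits across rounds.
\citet{KalaiV02} gave an algorithm that, on every market and with probability at least $1-\zeta$, earns at least half of the wealth of the uniform mixture. Its running time is polynomial in $d$, $T$, and $\ln(1/\zeta)$.

\paragraph{Learning parity with noise}
Let the \emph{key} $s$ be uniform in $\{0,1\}^m$. An LPN sample with noise rate $\eta$ is a pair $(a,\langle a,s\rangle+e \bmod 2)$, where $a$ is uniform in $\{0,1\}^m$ and $e$ is Bernoulli$(\eta)$. All the samples share the key and are otherwise independent.

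\begin{assumption}
\label{ass:lpn}
There are constants $\eta,\gamma\in(0,1/2)$ with the following property. Over all randomized circuits of size at most $\exp(m^{1/2+\gamma})$, the largest difference between the probability of accepting LPN samples and that of accepting independent uniform elements of $\{0,1\}^{m+1}$ tends to $0$ as $m\to\infty$.
\end{assumption}

The fastest known algorithms for constant noise take time $2^{\Theta(m/\ln m)}$~\citep{BlumKW03}, far above this threshold. Hardness at the level of Assumption~\ref{ass:lpn} is used in cryptography, for example by \citet{YuZ16} and \citet{YuZWGL19}.

\section{A Tight Regret Lower Bound from Learning Parity with Noise}
\label{sec:main}

We begin with the lower bound. Then, we explain why it holds and describe the market that attains it.

\begin{theorem}
\label{thm:main}
Suppose that Assumption~\ref{ass:lpn} holds, and fix $1<c\le C$ and $\epsilon\in(0,1)$. For all large $d$ and all $T\in[d^c,d^C]$, there is a distribution over sequences $\bw_1,\dots,\bw_T\in[0,1]^d$ such that every efficient algorithm satisfies
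\[
\Pr\left\{\Regret_T\ge(1-\epsilon)\,d\ln\frac Td\right\}\to1
\]
as $d\to\infty$, uniformly in $T$.
\end{theorem}
The proof is in Section~\ref{sec:proof_main}. Combining the theorem with \eqref{eq:uniform} and the algorithm of \citet{KalaiV02} gives the exact constant.

\begin{corollary}
\label{cor:two}
Under the assumptions of Theorem~\ref{thm:main}, the smallest regret that an efficient algorithm can guarantee on every market with probability at least $1/2$ is $(1+o(1))\,d\ln(T/d)$. This is $2+o(1)$ times the minimax regret.
\end{corollary}

\paragraph{Idea of the lower bound}
Suppose that the market reveals nearly $d$ linear measurements of an unknown vector $\bx\ge0$, each with accuracy $\delta$. If $\bx$ is generic, any algorithm loses about $d\ln(1/\delta)$ while learning them. If most coordinates of $\bx$ are zero, the Dirichlet$(1/2)$ mixture loses only half as much, because its prior puts mass about $\sqrt\delta$ on the event that a coordinate is $\delta$ times smaller than usual.

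This saving is necessary. Indeed, the market can now start a new game on the zero coordinates, at a scale $\delta$ times smaller, without disturbing the first game. The new game needs only $1/\delta$ times more rounds than the previous one. So, $J$ nested games fit in $T\approx d\,\delta^{-(J+1)}$ rounds, and an algorithm that never obtains the saving has regret about
\[
Jd\ln\frac1\delta\approx\frac{J}{J+1}\,d\ln\frac Td~.
\]
It remains to find a sparse non-negative vector whose measurements look generic to every efficient algorithm. This is where LPN enters.

\subsection{Construction of the market}
\label{sec:market}

\paragraph{Parameters}
From here on, $d$ is large and asymptotic notation refers to $d\to\infty$. Let $r$ be the smallest odd integer with $\exp(-2r(1/2-\eta)^2)\le m^{-4}$, where
\[
m=\left\lceil(\ln d)^{\frac{2}{1+\gamma}}\right\rceil,\qquad
\kappa=\left\lceil2\sqrt{m\ln m}\right\rceil,\qquad
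B=m^{3\kappa r},\qquad D=mB,\qquad M=4BD~.
\]
There are $J=\lceil1/\epsilon\rceil$ stages. Let $L$ be the largest integer such that
\[
\delta=2^{-L}\quad\text{and}\quad\rho=\frac{\delta}{MD}\qquad\text{satisfy}\qquad d\,\rho^{-(J+1)}\le T~.
\]
We have $\ln B=O(\sqrt m\ln^{5/2}m)=o(\ln d)$ and $\ln(T/d)=\Theta(\ln d)$. Hence,
\begin{equation}
\label{eq:parameters}
m,B,D,M=d^{o(1)},\qquad \ln\frac1\delta=\frac{1+o(1)}{J+1}\ln\frac Td,\qquad L\le m,\qquad \ln d=o(m^{1/2+\gamma})~.
\end{equation}
Stage $j$ uses $n_j$ \emph{blocks} of $D$ stocks, for a total of $d_j$ stocks. Each block has mass $\mu_j$, and each measurement is repeated $N_j$ times, where
\[
n_j=\left\lfloor\left(1-\frac jm\right)\frac dD\right\rfloor,\qquad d_j=n_jD,\qquad \mu_j=\frac{\rho^{j-1}}{2d},\qquad N_j=\frac{M^2}{\delta^2\mu_j}~.
\]
Note that $N_j$ is an integer and that $\sum_{j\le J}n_j\mu_j\le1/D\le1/2$.

\paragraph{Hiding a sparse vector}
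To encrypt a bit, take $r$ fresh LPN samples and add the bit, modulo 2, to the second component of each. A \emph{label} is a number in $\{0,\delta,\dots,1-\delta\}$. We encrypt it by encrypting its $L$ binary digits. The next lemma shows that encrypted labels agree with a sparse non-negative vector in almost all directions, and that these directions can be found without the key.

\begin{lemma}
\label{lemma:sparse}
There are two deterministic procedures, both running in time polynomial in $D$, with the following properties.
\begin{itemize}
\item The first takes any $DLr$ elements of $\{0,1\}^{m+1}$, read as the ciphertexts of $D$ labels. It returns a rational orthogonal projection $\Pi\in\R^{D\times D}$ of rank at least $D-2B$.
\item The second also takes a key $s$ and a vector $\by$ of $D$ labels. It returns $\bx\in[0,\infty)^D$ with $\sum_ix_i=M$ and $\Pi\bx=\Pi\by$.
\end{itemize}
If $s$ is uniform and the ciphertexts are encryptions of $\by$ under $s$, then the expected number of non-zero coordinates of $\bx$ is at most $3D/m^2$.
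\end{lemma}

\paragraph{Measurements as market gains}
Let $S_j$ be the set of stocks used in stage $j$. Each of its blocks $\beta$ has labels $\by_\beta$ and a projection $\Pi_\beta$. For $k\le D$, let $\boldsymbol\pi_{\beta,k}\in\R^d$ be the $k$-th row of $\Pi_\beta$, extended by zero outside $\beta$. A \emph{round of type $(j,k)$} draws one of $2n_j+1$ outcomes $o$ with probability $p(o)$ and presents the gains $\bw(o)$, where
\begin{equation}
\label{eq:round}
\begin{aligned}
\bw(\beta,\pm)&=\frac{\bone_\beta\pm\boldsymbol\pi_{\beta,k}}2, &\qquad p(\beta,\pm)&=\frac{\mu_j}2\left(1\pm\frac{(\Pi_\beta\by_\beta)_k}{M}\right),\\
\bw(0)&=\bone-\bone_{S_j}, & p(0)&=1-n_j\mu_j~.
\end{aligned}
\end{equation}
The entries of an orthogonal projection lie in $[-1,1]$, so $\bw(o)\in[0,1]^d$. Also, $|(\Pi_\beta\by_\beta)_k|\le\sqrt D\le M/2$. Thus,
\begin{equation}
\label{eq:basic}
\sum_o\bw(o)=\bone\qquad\text{and}\qquad\frac{\mu_j}4\le p(\beta,\pm)\le\mu_j~.
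\end{equation}
Algorithm~\ref{alg:market} assembles the market. Its stages take $D\sum_jN_j\le2DN_J=\frac4D\,d\,\rho^{-(J+1)}\le T$ rounds.

\begin{algorithm}[t]
\begin{algorithmic}[1]
\STATE $S_1=\{1,\dots,d_1\}$
\FOR{$j=1,\dots,J$}
\STATE Draw a fresh key $s$ and independent uniform labels $\by=(y_i)_{i\in S_j}$, and encrypt $\by$ under $s$
\STATE Split $S_j$, in increasing order, into $n_j$ blocks, and compute each $\Pi_\beta$ with Lemma~\ref{lemma:sparse}
\STATE For $k=1,\dots,D$, play $N_j$ independent rounds of type $(j,k)$, as in \eqref{eq:round}
\STATE Let $\bx^{(j)}\in\R^d$ be the vector of Lemma~\ref{lemma:sparse} on each block, and zero outside $S_j$
\STATE Let $S_{j+1}$ be the first $d_{j+1}$ elements of $S_j$ at which $\bx^{(j)}$ is zero
\STATE If there are too few, declare a \emph{failure} and let $S_{j+1}$ be the first $d_{j+1}$ elements of $S_j$
\ENDFOR
\STATE Present the gains $\bone$ in all the remaining rounds
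\end{algorithmic}
\caption{The market of Theorem~\ref{thm:main}}
\label{alg:market}
\end{algorithm}

\begin{remark}[Is an assumption needed?]
Yes. Expanding the product shows that the wealth of the Dirichlet$(1/2)$ portfolio is a sum of $d^t$ non-negative rational terms, each easy to compute. Its allocations are ratios of such sums, so they can be approximated to relative error $1/T$ with an NP oracle~\citep{Stockmeyer83}. If $\mathrm{NP}\subseteq\mathrm{BPP}$, an efficient algorithm therefore has regret $R_T+O(1)$ with high probability.
\end{remark}

\begin{remark}[Exp-concave losses]
For $\alpha$-exp-concave losses in dimension $d$, exponential weights with a uniform prior has regret $(1+o(1))\frac d\alpha\ln T$ and can be implemented by log-concave sampling~\citep{HazanAK07}. The losses $-\frac1\alpha\ln\langle\bw_t,\bb\rangle$ are $\alpha$-exp-concave. So, Theorem~\ref{thm:main} with $c$ large shows that, under Assumption~\ref{ass:lpn}, no efficient algorithm improves this bound by a constant factor for all $d$ and $T$.
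\end{remark}

\section{NP-Hardness of the Dirichlet$(1/2)$ Portfolio}
\label{sec:np}

Theorem~\ref{thm:main} rules out every efficient algorithm with regret close to \eqref{eq:dirichlet}. To rule out only the implementations of the Dirichlet$(1/2)$ portfolio, a worst-case assumption is enough. The reason is that this prior favors sparse portfolios so strongly that its wealth reveals how sparse the best portfolios are. The proof is in Section~\ref{sec:proof_np}.

\begin{theorem}
\label{thm:np}
Given $\bw_1,\dots,\bw_T\in\{0,1,2\}^d$, it is NP-hard to approximate the final wealth of the Dirichlet$(1/2)$ portfolio within a factor $d^{d/2}$. Consequently, unless $\mathrm{NP}\subseteq\mathrm{BPP}$, no randomized algorithm computes its allocations to additive accuracy $\tau$, with probability at least $2/3$, in time polynomial in $d$, $T$, and $1/\tau$.
\end{theorem}

\begin{remark}[Testing without betting]
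Consider the null hypothesis that each coordinate of $\bw_t$ has conditional mean at most $1$. As \citet{OrabonaJ24} do for two stocks, one can test it with the statistic $e^{-R_t}\max_{\bb}\Wealth_t(\bb)$, which by \eqref{eq:dirichlet} lies below a non-negative supermartingale. Computing this statistic only takes a concave maximization. In contrast, the supermartingale itself is NP-hard to approximate. Moreover, on the market of Theorem~\ref{thm:main}, with high probability the statistic exceeds the wealth of any given efficient algorithm by a factor $(T/d)^{(1/2-\epsilon-o(1))d}$.
\end{remark}

\section{Proof of Our Results}
\label{sec:proofs}

\subsection{Proof of Lemma~\ref{lemma:sparse}}

\begin{proof}
We first write decryption as a real polynomial in the key. Let $I\subset[0,m]$ be the set of integers within distance $\kappa$ of $m/4$. Let $\phi$ be the Lagrange interpolant of $z\mapsto z\bmod2$ on $I$, which has degree at most $2\kappa$. Each factor in Lagrange's formula has absolute value at most $m$ on $[0,m]$. Hence, on this interval,
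\[
|\phi|+|1-\phi|\le1+2(2\kappa+1)m^{2\kappa}\le m^{3\kappa}~.
\]
Let $\Maj$ be the multilinear extension of the majority of $r$ bits. It satisfies $|\Maj(u)|\le\prod_{l\le r}(|u_l|+|1-u_l|)$ for all $u\in\R^r$. To the ciphertext $(a_l,c_l)_{l\le r}$ of a bit we associate the polynomial
\[
f(s)=\Maj(u_1,\dots,u_r),\qquad u_l=c_l+(1-2c_l)\,\phi(\langle a_l,s\rangle),
\]
where the inner products are over the integers. Its degree is at most $2\kappa r$, and $|f|\le B$ on $\{0,1\}^m$.

Suppose that the ciphertext encrypts the bit $z$ under a uniform key $s$. If $\langle a_l,s\rangle\in I$, then $u_l=z+e_l\bmod 2$, where $e_l$ is the noise of the sample. So, $f(s)=z$ unless some $\langle a_l,s\rangle$ is outside $I$ or most of the $e_l$ are equal to $1$. Each $\langle a_l,s\rangle$ is Binomial$(m,1/4)$. By Hoeffding's inequality and the choice of $\kappa$ and $r$,
\begin{equation}
\label{eq:decrypt}
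\Pr\{f(s)\ne z\}\le2rm^{-8}+m^{-4}\le2m^{-4}~.
\end{equation}

For the $i$-th label, let $v_i=\sum_{l=1}^L2^{-l}f_{i,l}$, where $f_{i,l}$ is the polynomial of its $l$-th digit. Then $|v_i|\le B$ on $\{0,1\}^m$. On this set, $v_i$ is a combination of the multilinear monomials of degree at most $2\kappa r$, and there are at most $(m+1)^{2\kappa r}\le B$ of them. Split the $D$ coordinates into $B$ \emph{groups} of size $m$. Let $E\subset\R^D$ be spanned by the indicators of the groups and, for each monomial, by the vector of its coefficients in $v_1,\dots,v_D$. Then $\dim E\le2B$, and $(v_i(s))_{i\le D}\in E$ for every key $s$. The first procedure returns the orthogonal projection $\Pi$ onto $E^\perp$. Expanding the polynomials and solving the linear systems takes time polynomial in $D$ in exact arithmetic.

The second procedure calls a group \emph{dirty} if it contains an $i$ with $v_i(s)\ne y_i$. It sets $x_i=y_i-v_i(s)$ for all $i$, and then adds $B+1$ to every coordinate of every dirty group. At this point $0\le x_i\le4B$, so $\sum_ix_i\le M$. Finally, it adds a common non-negative amount to the coordinates of the first group, to make the sum equal to $M$. By construction $\bx-\by\in E$, that is, $\Pi\bx=\Pi\by$.

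The vector $\bx$ is zero outside the first group and the dirty groups. By \eqref{eq:decrypt}, a group is dirty with probability at most $mL\cdot2m^{-4}\le2/m^2$. Hence, the expected size of the support is at most $m+2D/m^2\le3D/m^2$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}
\label{sec:proof_main}

Fix an efficient algorithm and run it on the market of Algorithm~\ref{alg:market}. Let $P_j$ be the product of the probabilities $p(o)$ of the outcomes drawn in stage $j$. Let $Q_j$ be the product of the returns $\langle\bw_t,\bb_t\rangle$ of the algorithm in that stage, so that $\Wealth_T=\prod_jQ_j$. We first show that one fixed portfolio earns almost $\prod_jP_j$. Next, we show that $Q_j$ is much smaller than $P_j$ when the ciphertexts carry no information. Finally, we transfer this bound to the true ciphertexts.

\paragraph{One Portfolio for All the Stages}
The later stages perturb the returns in stage $j$. What matters is that the cost of this perturbation is quadratic in $\rho$.

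\begin{lemma}
\label{lemma:competitor}
With probability $1-o(1)$, we have $\max_{\bb\in\Delta_d}\Wealth_T(\bb)\ge e^{-17Jd}\prod_{j=1}^JP_j$.
\end{lemma}
\begin{proof}
A failure in stage $j$ requires $\bx^{(j)}$ to have more than $d_j-d_{j+1}\ge d/m-D\ge d/(2m)$ non-zero coordinates. By Lemma~\ref{lemma:sparse} and Markov's inequality, this has probability at most $6/m$.

Condition on the keys, labels, and ciphertexts of all the stages, and suppose that there is no failure. The outcomes are then independent, with the laws in \eqref{eq:round}. The vector $\bx^{(i)}$ is zero on $S_j$ when $i<j$, and it is supported in $S_j$ when $i\ge j$. In particular, the supports of the $\bx^{(i)}$ are disjoint. Define
\[
\bb=\sum_{i=1}^J\frac{\mu_i}M\,\bx^{(i)}+\left(1-\sum_{i=1}^Jn_i\mu_i\right)\bone_{\{d\}}\in\Delta_d,
\]
and note that stock $d$ is not in $S_1$.

Consider a round of type $(j,k)$ and let $q(o)=\langle\bw(o),\bb\rangle$. By \eqref{eq:basic}, $q$ is a probability distribution. By Lemma~\ref{lemma:sparse}, the term $i=j$ of $\bb$ contributes exactly $p(\beta,\pm)$ to $q(\beta,\pm)$. The terms $i<j$ contribute nothing. The terms $i>j$ put mass at most $\mu_{j+1}=\rho\mu_j$ on each stock. Therefore,
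\[
0\le q(\beta,\pm)-p(\beta,\pm)\le D\rho\mu_j,\qquad
0\le p(0)-q(0)=\sum_{i>j}n_i\mu_i\le2n_j\rho\mu_j~.
\]
Using $q(\beta,\pm)\ge\mu_j/4$, $q(0)\ge1/2$, and $n_j\mu_j\le1$, we get
\[
\E\,\frac{p(o)}{q(o)}-1=\sum_o\frac{(p(o)-q(o))^2}{q(o)}\le8n_jD^2\rho^2\mu_j+8n_j^2\rho^2\mu_j^2\le16n_jD^2\rho^2\mu_j=\frac{16n_j}{N_j}~.
\]
Stage $j$ has $DN_j$ rounds and $Dn_j\le d$. By independence, $\E[\prod_jP_j/\Wealth_T(\bb)]\le e^{16Jd}$. Markov's inequality completes the proof.
\end{proof}

\paragraph{The Wealth under the Null Hypothesis}
The \emph{null experiment for stage $j$} runs the first $j-1$ stages as usual. In stage $j$, it replaces the LPN samples used for encryption by independent uniform strings, plays the rounds, and stops. Define
\[
\theta_j=2^{11d}\,(2m\delta)^{n_j(D-2B)}~.
\]

\begin{lemma}
\label{lemma:null}
In the null experiment for stage $j$, we have $\Pr\{Q_j\ge\theta_jP_j\}\le4/m^2+2^{-d}$.
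\end{lemma}
\begin{proof}
Condition on the earlier stages, on the random bits of the algorithm, and on the ciphertexts of stage $j$. These ciphertexts are independent of the labels, so $\by$ is still uniform. The block-diagonal projection $\Pi$ with blocks $\Pi_\beta$ is now fixed, and its rank is at least $n_j(D-2B)$.

Let $\bo$ be the sequence of outcomes in stage $j$. We have $P_j=P_{\by}(\bo)$, where $P_{\by}$ is the law of $\bo$ given $\by$. We also have $Q_j=Q(\bo)$ for a function $Q$ that does not depend on $\by$. By \eqref{eq:basic}, the returns of the algorithm in one round sum to $1$ over the possible outcomes. Hence, $\sum_{\bo}Q(\bo)=1$.

Let $Z_{\beta,k}$ count the outcomes $(\beta,+)$ in the rounds of type $(j,k)$, and define $\bg(\bo)\in\R^{d_j}$ by
\[
g_{\beta,k}=M\left(\frac{2Z_{\beta,k}}{N_j\mu_j}-1\right)~.
\]
Given $\by$, its mean is $\Pi\by$, and each coordinate has variance at most $4M^2/(N_j\mu_j)=4\delta^2$. Call $\by$ and $\bo$ \emph{compatible} if $\|\bg(\bo)-\Pi\by\|\le m\delta\sqrt d$. By Markov's inequality, they are incompatible with probability at most $4/m^2$.

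Now fix $\bo$. The fraction of vectors $\by$ compatible with it is the volume of the union of the corresponding cubes $\by+[0,\delta)^{d_j}$. Every point $\bz$ of this union satisfies
\[
\|\Pi\bz-\Pi\bg(\bo)\|\le2m\delta\sqrt d\qquad\text{and}\qquad\|\bz-\Pi\bz\|\le\sqrt d~.
\]
In any dimension, a ball of radius $\sqrt d$ has volume at most $e^{\pi d}$, because $\int e^{-\pi\|\bz\|^2}d\bz=1$. Since $2m\delta\le1$ and $e^{2\pi}\le2^{10}$, the fraction is at most $(2m\delta)^{\operatorname{rank}\Pi}e^{2\pi d}\le2^{-d}\theta_j$. Therefore,
\[
\Pr\{\text{compatible and }Q(\bo)\ge\theta_jP_{\by}(\bo)\}
\le\sum_{\bo}\frac{Q(\bo)}{\theta_j}\,\Pr_{\by}\{\by\text{ is compatible with }\bo\}\le2^{-d}~.\qedhere
\]
\end{proof}

\paragraph{From a Portfolio Algorithm to a Test for LPN}
The next lemma is the only place where we use the efficiency of the algorithm.

\begin{lemma}
\label{lemma:transfer}
Under Assumption~\ref{ass:lpn}, on the market of Algorithm~\ref{alg:market} we have $\Pr\{Q_j\ge\theta_jP_j\}=o(1)$ for every $j\le J$.
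\end{lemma}
\begin{proof}
Consider the following test, which receives $d_jLr$ samples. It simulates the algorithm on the first $j-1$ stages, with keys that it draws itself. This determines $S_j$. Then, it draws the labels of stage $j$ and encrypts them with the samples it received. It computes the projections, plays the rounds of stage $j$, and accepts if $Q_j\ge\theta_jP_j$.

The test never needs the key of stage $j$. Indeed, \eqref{eq:round} involves only the projections and the labels, and $\bx^{(j)}$ is used only after the rounds of stage $j$ are over. All the numbers involved are rationals of polynomial length. The outcomes can be drawn from fair bits with total variation error $2^{-d}$ overall. So, the test is a randomized circuit of size polynomial in $d$, which is below $\exp(m^{1/2+\gamma})$ by \eqref{eq:parameters}.

On LPN samples the test simulates the true market, and on uniform samples it simulates the null experiment. By Assumption~\ref{ass:lpn}, the two acceptance probabilities differ by $o(1)$. The second one is $o(1)$ by Lemma~\ref{lemma:null}.
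\end{proof}

The three lemmas give the theorem.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
The number of stages is constant. So, by Lemmas~\ref{lemma:competitor} and~\ref{lemma:transfer}, with probability $1-o(1)$ we have
\[
\Regret_T\ge\sum_{j=1}^J\ln\frac{P_j}{Q_j}-17Jd\ge\sum_{j=1}^Jn_j(D-2B)\ln\frac1{2m\delta}-O(d)~.
\]
Here, $n_j(D-2B)=(1-2/m)\,d_j=(1-o(1))\,d$. By \eqref{eq:parameters}, the right-hand side is $(\frac J{J+1}-o(1))\,d\ln(T/d)$, and $\frac{J}{J+1}>1-\epsilon$. All the estimates are uniform over $T\in[d^c,d^C]$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:np}}
\label{sec:proof_np}

We use the following result of \citet{Hastad01}. For CNF formulas with three distinct variables in each clause, it is NP-hard to distinguish the satisfiable ones from those in which no assignment satisfies more than $9/10$ of the clauses.

\begin{proof}
Take a formula with $n$ variables and $K$ clauses. By repeating all the clauses, we can assume that $K$ is large and that $K\ge40(2n+1)$. Create a stock $0$, two stocks $(v,0)$ and $(v,1)$ for each variable $v$, and a stock $(A,\sigma)$ for each clause $A$ and each of the seven assignments $\sigma$ of its variables that satisfy it. Thus, $d=1+2n+7K\le8K$. Consider the linear forms
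\[
b_{v,0}+b_{v,1}-b_0\quad\text{for each }v,\qquad\qquad b_{A,\sigma}-\sum_{v\in A}b_{v,1-\sigma_v}\quad\text{for each }(A,\sigma)~.
\]
There are fewer than $d$ of them, and each is $\langle\bh,\bb\rangle$ for some $\bh\in\{-1,0,1\}^d$. Let $\xi=d^{-2000}$. For each form, present $\xi^{-2}$ times the gains $\bone+\bh$ and $\xi^{-2}$ times the gains $\bone-\bh$. The horizon is polynomial in $d$, and
\[
\Wealth_T(\bb)=\prod_{\bh}\left(1-\langle\bh,\bb\rangle^2\right)^{1/\xi^2}~.
\]
In the coordinates other than $b_0$, the prior has density $c_d\prod_ib_i^{-1/2}$. The product runs over all $d$ stocks, and $c_d=\Gamma(d/2)/\pi^{d/2}\ge1$.

\textbf{Case 1: an assignment $\alpha$ satisfies the formula.}
Let $\bb^*$ have $b^*_0=b^*_{v,\alpha_v}=\lambda$, $b^*_{v,1-\alpha_v}=0$, and $b^*_{A,\sigma}=\lambda\,|\{v\in A:\sigma_v\ne\alpha_v\}|$, where $\lambda\ge1/(3d)$ makes the sum equal to $1$. All the forms vanish at $\bb^*$, and so does one coordinate for each clause. Increase each coordinate other than $b_0$ by an amount in $[0,\xi/d^2]$, and decrease $b_0$ accordingly. On this box all the forms are at most $2\xi/d$ in absolute value, so $\Wealth_T(\bb)\ge1-4/d\ge1/2$. The density is at least $c_d\,\xi^{-K/2}$. Since $d-K/2\le6.525K$,
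\begin{equation}
\label{eq:yes}
\Wealth_T\ge\tfrac12\,c_d\,d^{-2d}\,\xi^{d-K/2}\ge\tfrac12\,c_d\,d^{-2d}\,\xi^{6.525K}~.
\end{equation}

\textbf{Case 2: no assignment satisfies more than $0.9K$ clauses.}
Let $U$ be the set of $\bb\in\Delta_d$ at which all the forms are at most $d\xi$ in absolute value. We have $\Wealth_T(\bb)\le1$ on $U$ and $\Wealth_T(\bb)\le e^{-d^2}$ outside $U$.

On $U$, each coordinate is at most $3b_0+4d\xi$, so $b_0\ge1/(4d)$. Define an assignment $\alpha$ by letting $b_{v,\alpha_v}$ be the larger of $b_{v,0}$ and $b_{v,1}$, with ties going to $0$. If $\sigma$ differs from $\alpha$ at some $v\in A$, then
\[
b_{A,\sigma}\ge b_{v,\alpha_v}-d\xi\ge\frac{b_0}2-\frac32d\xi\ge\frac1{9d}~.
\]
This covers all the clause stocks except one for each clause that $\alpha$ satisfies. So, there are at most $0.9K$ exceptions.

Fix the $2n$ coordinates of the variable stocks. They determine $\alpha$, and on $U$ they confine each $b_{A,\sigma}$ to an interval of length $2d\xi$. The integral of $b_{A,\sigma}^{-1/2}$ over its allowed values is at most $2\sqrt{2d\xi}\le d^2\xi^{1/2}$ for an exception, and at most $6d^{3/2}\xi\le d^2\xi$ otherwise. Also, $b_0^{-1/2}\le d^2$, and integrating over each variable stock gives a factor at most $2$. Hence, the prior mass of $U$ is at most $c_d\,d^{2d}\xi^{7K-0.45K}$. For large $d$, this gives
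\begin{equation}
\label{eq:no}
\Wealth_T\le c_d\,d^{2d}\xi^{6.55K}+e^{-d^2}\le2\,c_d\,d^{2d}\,\xi^{6.55K}~.
\end{equation}

The bound in \eqref{eq:yes} exceeds the one in \eqref{eq:no} by a factor $\frac14d^{-4d}\xi^{-K/40}\ge\frac14d^{2d}$, because $K\ge d/8$. Both bounds are easy to compute within a factor of $2$. So, an approximation of $\Wealth_T$ within a factor $d^{d/2}$ separates the two cases.

For the second claim, expand $\Wealth_{t-1}(\bb)$ into monomials. This shows that $\bb_t$ is an average of means of Dirichlet distributions whose parameters are at least $1/2$ and sum to $t-1+d/2$. Hence, each coordinate of $\bb_t$ is at least $1/(2T+d)$. Allocations with additive accuracy $\tau=1/(4T(2T+d))$ then give each return $\langle\bw_t,\bb_t\rangle$ within a factor $1\pm1/(4T)$, and so they give $\Wealth_T$ within a factor of $2$. Taking coordinatewise medians of repeated runs makes all the $T$ allocations accurate at once with probability at least $2/3$.
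\end{proof}

\section{Discussion}
\label{sec:disc}

We have shown that, under the subexponential hardness of LPN, polynomial time costs exactly a factor of two in the regret of portfolio selection. Two questions remain.

\paragraph{A weaker assumption?}
The exponent $1/2$ in Assumption~\ref{ass:lpn} comes from the degree of the polynomial that computes parity on most inputs. We do not know whether the polynomial hardness of LPN, or the existence of one-way functions, is enough for Theorem~\ref{thm:main}.

\paragraph{Much longer horizons?}
Our lower bound concerns horizons polynomial in $d$. Some link between the two parameters is needed, since for fixed $d$ the Dirichlet$(1/2)$ portfolio runs in time polynomial in $T$~\citep{CoverO96}. We do not know the best constant achievable in time polynomial in $d$ and $T$ when $T$ is exponential in $d$.

\end{document}
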